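# THE SUM OF A LINEAR AND A LINEAR FRACTIONAL FUNCTION: A SHORT PROOF OF THE PSEUDOCONVEXITY CONDITIONS ON THE NONNEGATIVE ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of a theorem of Martein and Carosi. The theorem lists the sums of a linear and a linear fractional function, with positive denominator, which are pseudoconvex on an open convex set containing the nonnegative orthant. An algebraic identity shows that such a sum is pseudoconvex on an open convex set exactly when its derivative never vanishes there along the directions of one fixed cone. A sign check then yields the canonical forms, together with the theorem on maximal domains which the original proof quotes. We also identify the equality cases which must be added when the defining implication is required only between points of the orthant.

**Keywords:** Pseudoconvexity, fractional programming, maximal domains.
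**2020 Mathematics Subject Classification:** 90C32, 26B25

## 1 Introduction

An objective which combines an absolute quantity with a relative one often takes the form of a linear function plus a linear ratio. Each term is pseudoconvex where the denominator is positive, but the sum need not be. Since pseudoconvexity makes every local minimum global, it is useful to recognize it from the coefficients.

A differentiable function $f$ is called pseudoconvex on an open convex set $C\subseteq\Re^n$ when

$$x,y\in C,\ \ f(y)<f(x)\ \Rightarrow\ (y-x)^T\nabla f(x)<0. \tag{1}$$

Martein and Carosi [7] showed that the sums which are pseudoconvex on the nonnegative orthant fall into five canonical forms. They specialize a theorem of Cambini and Martein [2] on maximal domains of pseudoconvexity, and that theorem carries all the difficulty. It belongs to the theory of quadratic fractional functions (see [1, 2]), which proceeds through second order characterizations of pseudoconvexity and the signs of the eigenvalues of the quadratic part.

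Here both theorems are derived directly from (1). The proof uses no Hessian, no eigenvalues and no quoted characterization of pseudoconvexity. Moreover, one computation gives both the necessity and the sufficiency of the five forms.

Two of the ingredients are classical. Multiplying the difference between a ratio and a level by the denominator is the parametric device of Dinkelbach [6]. Testing generalized convexity along directions of zero derivative is a standard idea (see [4, 5]), used for quadratic fractional functions in [1, 2], and Lemma 1 below is an instance of it. The descriptions of [1]–[6] rest on recollection and on the account in [7], not on a new comparison with those texts. The contribution claimed is the short argument, not the classification.

Section 2 establishes a test for pseudoconvexity. Section 3 applies it, first to an arbitrary open convex set and then to the orthant, which completes the proof. Section 4 is a supplement on the boundary cases.

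## 2 Setting of the problem and a preliminary result

Let $a,c,d\in\Re^n$, $d\neq0$, and $c_0,d_0\in\Re$. As in [7], the function

$$f(x)=a^Tx+\frac{c^Tx+c_0}{\theta(x)},\qquad \theta(x)=d^Tx+d_0,$$

is considered on the halfspace $H=\{x\in\Re^n:\theta(x)>0\}$. The definition adopted in [7] concerns open sets. Accordingly, *pseudoconvex on $\Re^n_+$* means pseudoconvex on some open convex set $C$ with $\Re^n_+\subseteq C\subseteq H$. Section 4 shows that the strict inequalities in [7] require this reading.

The only directions which need testing are those of the cone

$$K=\{u\in\Re^n:\ a^Tu<0<d^Tu\}.$$

**Lemma 1** *Let $C\subseteq H$ be convex. The condition*

$$u^T\nabla f(x)\neq0\quad\text{for all } x\in C,\ u\in K \tag{2}$$

*implies (1). If $C$ is open, it is equivalent to (1).*

*Proof.* For $x$ and $y=x+u$ in $H$ we have

$$\theta(y)\,\big(f(y)-f(x)\big)=\theta(x)\,u^T\nabla f(x)+(a^Tu)(d^Tu). \tag{3}$$

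Indeed, the left side equals $(a^Ty-f(x))\,\theta(y)+c^Ty+c_0$, a polynomial in $u$ of degree at most two with quadratic part $(a^Tu)(d^Tu)$. At $u=0$ it has value $0$ and gradient $\theta(x)\nabla f(x)$.

Assume (2), and suppose that $x,y\in C$ violate (1), so that $f(y)<f(x)$ and $u^T\nabla f(x)\ge0$. By (3), $(a^Tu)(d^Tu)<0$, so $u$ or $-u$ lies in $K$. Hence the continuous function $u^T\nabla f$ has no zero on the segment $[x,y]$. Being nonnegative at $x$, it is positive throughout. This gives $f(y)>f(x)$, a contradiction.

Conversely, let $C$ be open and let $u^T\nabla f(x)=0$ for some $x\in C$, $u\in K$. Shorten $u$ so that $y=x+u\in C$. Then (3) gives $f(y)<f(x)$, and (1) fails. □

## 3 Canonical forms

Whenever $c=\beta a+\gamma d$, possibly with $\beta=0$, we write

$$c_0^*=c_0-\gamma d_0,\qquad p(x)=\theta(x)+\beta,\qquad q(x)=\beta a^Tx+c_0^*.$$

In this situation $f(x)=a^Tx+\gamma+q(x)/\theta(x)$, and therefore

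$$\theta(x)^2\,u^T\nabla f(x)=\theta(x)\,p(x)\,a^Tu-q(x)\,d^Tu. \tag{4}$$

We first prove the theorem of Cambini and Martein which is quoted as Theorem 1 in [7].

**Theorem 2** *Let $C\subseteq H$ be nonempty, open and convex. Then $f$ is pseudoconvex on $C$ exactly in the following cases:*

*i) $a=\alpha d$ with $\alpha\ge0$;*

*ii) $c=\gamma d$ with $c_0^*\ge0$;*

*iii) $a=\alpha d$ and $c=\gamma d$, with $\alpha<0$, $c_0^*<0$ and $\theta(x)\neq\sqrt{c_0^*/\alpha}$ for all $x\in C$;*

*iv) $\operatorname{rank}[a,d]=2$ and $c=\beta a+\gamma d$, with $\beta>0$ and $q>0$ on $C$;*

*v) $\operatorname{rank}[a,d]=2$ and $c=\beta a+\gamma d$, with $\beta<0$ and either $p,q>0$ on $C$ or $p,q<0$ on $C$.*

*Proof.* By Lemma 1 we must decide when (2) holds. The cone $K$ is empty exactly in case i), and then (2) is vacuous. Assume from now on that $K\ne\emptyset$.

Suppose that $c\notin\operatorname{span}\{a,d\}$, so that none of i)–v) holds. Choose $x\in C$, $u\in K$, and $w$ with $a^Tw=d^Tw=0\neq c^Tw$. The whole line $u+tw$, $t\in\Re$, lies in $K$, and

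$$(u+tw)^T\nabla f(x)=u^T\nabla f(x)+t\,\frac{c^Tw}{\theta(x)}$$

vanishes for some $t$. Thus (2) fails. We may therefore assume $c=\beta a+\gamma d$, and two cases remain.

- **$a=\alpha d$ with $\alpha<0$.** We can take $\beta=0$, and the right side of (4) becomes $(\alpha\theta(x)^2-c_0^*)\,d^Tu$. So (2) says that $\alpha\theta^2-c_0^*$ has no zero in $C$, which is ii) or iii).

- **$\operatorname{rank}[a,d]=2$.** As $u$ runs over $K$, the pair $(-a^Tu,\,d^Tu)$ runs over all pairs of positive numbers. By (4), condition (2) says that at each point of $C$ no combination of $p$ and $q$ with positive coefficients vanishes. Equivalently,
$$pq\ge0\ \text{ and }\ (p,q)\neq(0,0)\quad\text{at each point of } C. \tag{5}$$
If $\beta=0$, then $p=\theta>0$ and $q=c_0^*$, so (5) is ii). If $\beta\ne0$, the affine map $(p,q)$ sends $\Re^n$ onto $\Re^2$, so the image of $C$ is open and convex. An open set which meets a coordinate axis contains points whose coordinates have opposite signs. Hence (5) holds exactly when the image lies in the open positive quadrant or in the open negative quadrant. For $\beta<0$ this is v). For $\beta>0$ we have $p>0$, and it is iv). □

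The theorem of Martein and Carosi ([7], Theorem 2) can now be read off.

**Theorem 3** *Pseudoconvexity of $f$ on $\Re^n_+$, in the sense of Section 2, is equivalent to $d\in\Re^n_+\setminus\{0\}$ and $d_0>0$ together with one of the following, where $c_0^*=c_0-\gamma d_0$:*

*i) $a=\alpha d$ with $\alpha\ge0$;*

*ii) $c=\gamma d$ with $c_0^*\ge0$;*

*iii) $a=\alpha d$ and $c=\gamma d$, with $\alpha<0$, $c_0^*<0$ and $d_0>\sqrt{c_0^*/\alpha}$;*

*iv) $\operatorname{rank}[a,d]=2$ and $c=\beta a+\gamma d$, with $\beta>0$, $a\in\Re^n_+$ and $c_0^*>0$;*

*v) $\operatorname{rank}[a,d]=2$ and $c=\beta a+\gamma d$, with $\beta<0$, $a\in\Re^n_-$, $c_0^*>0$ and $d_0+\beta>0$.*

*Proof.* An affine function is positive on $\Re^n_+$ exactly when its linear coefficients are nonnegative and its constant term is positive. Applied to $\theta$, this rule turns the requirement $\Re^n_+\subseteq H$ into the conditions on $d$ and $d_0$, which we now assume.

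Then $\theta$ is unbounded above on the orthant. For a convex set $C\supseteq\Re^n_+$, the restrictions on $C$ in iii), iv) and v) of Theorem 2 therefore reduce, respectively, to

$$\theta-\sqrt{c_0^*/\alpha}>0;\qquad q>0;\qquad p>0\ \text{ and }\ q>0. \tag{6}$$

Each of these defines an open convex subset of $H$, so a suitable $C$ exists exactly when the relevant inequalities hold on $\Re^n_+$. The same rule turns them into iii), iv) and v) above. In cases i) and ii) we take $C=H$. □

## 4 Boundary cases

One may prefer to impose (1) only on the closed set $C=\Re^n_+$. This admits some further functions, which the same argument identifies. Pseudoconvexity of fractional functions on closed convex sets is studied more generally in [3].

**Theorem 4** *Let $d\in\Re^n_+\setminus\{0\}$ and $d_0>0$. Implication (1) holds for $C=\Re^n_+$ exactly in cases i)–v) of Theorem 3, modified as follows:*

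- *in iv), the inequality $c_0^*>0$ becomes $c_0^*\ge0$;*
- *in v), the numbers $c_0^*$ and $d_0+\beta$ need only be nonnegative and not both zero.*

*Proof.* Assume (1) and apply Theorem 2 to the interior of the orthant, where $\theta$ is still unbounded above. In cases iii)–v) the relevant inequalities (6) hold on this interior, so the affine functions in them have nonnegative coefficients and nonnegative constant terms. This gives the modified list and two additional possibilities: iii) with $d_0=\sqrt{c_0^*/\alpha}$, and v) with $c_0^*=d_0+\beta=0$. In both of them $\nabla f(0)=0$ by (4), and $e=(1,\dots,1)^T\in K$. Then (3) gives $f(e)<f(0)$, contrary to (1).

Conversely, cases i)–iii) are covered by Theorem 3. In the modified cases iv) and v), $p$ and $q$ are nonnegative on $\Re^n_+$ and at least one of them is positive there. By (4), $u^T\nabla f(x)<0$ for all $x\in\Re^n_+$ and $u\in K$, so Lemma 1 applies. □

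We close with a function which separates the two readings.

**Example 5** *Let $f(x)=x_1+\dfrac{x_1}{x_2+1}$, so that $a=(1,0)^T$, $d=(0,1)^T$, $\beta=1$ and $c_0^*=0$. By Theorem 4, implication (1) holds on $\Re^2_+$. However, every open convex set $C$ with $\Re^2_+\subseteq C\subseteq H$ contains a point $x=(-\epsilon,0)^T$ with $\epsilon>0$. There $\nabla f(x)=(2,\epsilon)^T$ is orthogonal to $u=(-\epsilon,2)^T\in K$, so by Lemma 1 $f$ is not pseudoconvex on $C$.*
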